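# The Price of Private Disturbances in Distributed Online Control of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online control with adversarial disturbances has been analyzed under the assumption that one disturbance sequence drives every agent. We study the problem in which each of the $n$ agents has its own disturbances and each link carries $b$ bits per round. Let $d$ be the state dimension plus the input dimension, $D$ the network diameter, and $T$ the horizon. We give a randomized algorithm whose individual regret on every connected graph is
$$\tilde O\Big(n\sqrt{TD}+n\sqrt{T/b}\,\min\{n,bT\}^{\alpha}\Big),\qquad \alpha=\max\{0,\tfrac12-\tfrac2d\}.$$
When there are no more inputs than states, we prove a matching lower bound on every network with a bottleneck. Up to logarithmic factors, private disturbances are therefore free on all networks exactly when $d\le4$. Randomization is necessary in every dimension: on networks with a bottleneck, the deterministic minimax regret is $\tilde\Theta(n\sqrt{TD}+nTb^{-2/d})$ until $b$ nearly reaches $n$.

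## I. Introduction

Online control asks a controller to perform almost as well as the best linear policy in hindsight, although the disturbances and the convex costs are chosen by an adversary [1]. In its distributed version [2], [3], a network of identical plants shares a cost function, and each agent sees only its own summand. Chang [3] showed that gossip on the parameters of a spectral controller [4] achieves individual regret $\tilde O(n^{3/2}\sqrt T/(1-\beta))$, where $1-\beta$ is the spectral gap of the network. The update is deterministic, and a message contains only polylogarithmically many numbers.

In both [2] and [3], the disturbance $w_t$ carries no agent index. All agents then have the same counterfactual trajectories and the same best policy, so a gradient computed by one agent is useful to all the others. However, the rooms of a building or the vehicles of a fleet are seldom disturbed in the same way. This raises the question studied here: *what does it cost to give each agent its own disturbances?*

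With private disturbances, agents need the network cost at different points, and their best policies differ. Agreement on a controller is no longer the goal. Unlimited links could forward whole cost functions, so the question concerns the regime of short messages in which [3] operates.

We make the following contributions.

1. We give a randomized algorithm for every connected graph and every bandwidth (Theorem 1). For $d\le4$, it has regret $\tilde O(n\sqrt{TD})$ with one-bit messages. In every dimension, its dependence on $n$ and $\beta$ improves on that of [3].
2. We prove a lower bound for every cut of every graph (Theorem 2). It determines the minimax regret on networks with a bottleneck. For example, take a balanced binary tree with one-bit links and $d\ge5$. The regret divided by $n$ is $\tilde\Theta(T^{1-2/d})$ for $T\le n$, and $\tilde\Theta(n^{1/2-2/d}\sqrt T)$ for $T\ge n$.
3. We determine the deterministic rate on the same networks (Theorem 3). For fixed $b$ and a large enough network, it is linear in $T$, even for scalar plants.

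## II. Related Literature

**Online Control:** Agarwal et al. [1] obtained $\tilde O(\sqrt T)$ regret with disturbance-feedback controllers, and Brahmbhatt et al. [4] compressed these controllers with spectral filters. Xu [5] controls a plant by tracking a weighted average of counterfactual trajectories. Our Lemma 6 is a special case of that reduction.

**Distributed Control and Optimization:** The closest works are [2] and [3]. For decentralized online convex optimization, Wan et al. [6] found the nearly optimal dependence on the spectral gap, and our lower bound $n\sqrt{TD}$ uses their delay argument. Compressed messages are treated in [7] and [8]. The messages in these works encode gradients or iterates, whereas ours must describe the shape of a convex function. To our knowledge, the problem of [2], [3] has not been studied with private adversarial disturbances.

**Convex Approximation and Sampling:** The exponent $d/2$ for approximating convex functions goes back to Dudley [9] and Bronshtein [10]. Sampling finer corrections less often is the multilevel Monte Carlo idea [11]. In a network, finer corrections also arrive later. We handle this by giving each level its own learner and coupling the learners through an exact penalty. Distance penalties appear in a different online reduction in [12].

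**Communication Complexity:** Our lower bounds rest on the inequality of Hadar, Liu, Polyanskiy and Shayevitz for estimating correlations [13] and on reverse hypercontractivity [14]. We embed the correlation problem in a control problem.

## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $\mathbf e_i$ | $i$-th standard basis vector |
| $(a)_+$ | $\max\{a,0\}$ |
| $z=(x,u)$ | state–input pair, of dimension $d=d_1+d_2$ |
| $\alpha$ | $(1/2-2/d)_+$ |
| $\partial U$ | edges leaving the vertex set $U$ |

Constants, including those written $C$, may depend on $d$ and on the parameters $\kappa,\kappa_B,\gamma,G,W$ below. A tilde also hides powers of $\log(nbT)$.

### B. Dynamical System and Cost Model

There are $n\ge2$ agents and $T\ge2$ rounds. Agent $j$ follows
$$x_{j,t+1}=Ax_{j,t}+Bu_{j,t}+w_{j,t},\qquad x_{j,1}=0,$$
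where $x_{j,t}\in\mathbb R^{d_1}$, $u_{j,t}\in\mathbb R^{d_2}$, and $(A,B)$ is known. The agents form a known connected graph of diameter $D$. As in [3], $P$ is a symmetric doubly stochastic matrix supported on the edges and the diagonal, and $\beta<1$ is its second largest singular value.

In round $t$, agent $j$ observes $x_{j,t}$, applies $u_{j,t}$, and learns its local cost $f_{j,t}$. It then sends $b\ge1$ bits to each neighbor. Costs and disturbances are fixed before play.

Let $z^K_{j,t}=(x^K_{j,t},u^K_{j,t})$ be the trajectory of the policy $u=Kx$ under the disturbances of agent $j$. With $f_t=\sum_if_{i,t}$, the individual regret is
$$\mathrm{Regret}^j_T=\sum_{t=1}^Tf_t(z_{j,t})-\inf_{K\in\mathcal S}\sum_{t=1}^Tf_t(z^K_{j,t}).$$
When $w_{j,t}$ does not depend on $j$, this is the regret of [3].

### C. Benchmark Policies

**Definition 1** ([3], [4])**.** The class $\mathcal S$ of $(\kappa,\gamma)$-diagonalizably stable policies consists of the gains $K$ for which $A+BK=H\Lambda H^{-1}$, where $\Lambda$ is diagonal with entries in $[0,1-\gamma]$ and $\|K\|,\|H\|,\|H^{-1}\|\le\kappa$.

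Our upper bounds use only $\|K\|\le\kappa$ and $\|(A+BK)^k\|\le\kappa^2(1-\gamma)^k$. They therefore also hold against strongly stable policies.

### D. Polyhedral Models

Let $Z$ be the unit ball of $\mathbb R^d$. Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$ with $|f(0)|\le1$. A *word* is a string of $O(\log(nbT))$ bits.

Lemma 7 provides two short descriptions of a function $f\in\mathcal F$.

- The *model* $\mathsf M_\epsilon f$ takes $O(\epsilon^{-d/2})$ words. It satisfies $f-\epsilon\le\mathsf M_\epsilon f\le f$ on $Z$.
- The *rounded tangent* $\mathsf T_zf$ at $z\in Z$ is affine and takes one word. It satisfies $\mathsf T_zf\le f$ on $Z$ and $\mathsf T_zf(z)\ge f(z)-1/T$.

## IV. Main Theoretical Results

We keep the assumptions of [3], with the gradient condition imposed for radii at least one. We take $\kappa,\kappa_B\ge1$.

**Assumption 1.** $\|B\|\le\kappa_B$, and $\|w_{j,t}\|\le W$ for all $j,t$.

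**Assumption 2.** Each $f_{i,t}$ is convex. For $R\ge1$, its subgradients in $x$ and in $u$ have norm at most $GR$ whenever $\|x\|,\|u\|\le R$.

**Assumption 3.** $0\in\mathcal S$.

All trajectories used by our algorithms stay in a ball of constant radius (Lemma 6). We replace each cost by a convex Lipschitz extension of its restriction to this ball, subtract its value at zero, and rescale. For the upper bounds we may thus assume that the ball is $Z$, that $f_{i,t}\in\mathcal F$, and that $f_{i,t}(0)=0$. Write $\bar f_t=f_t/n$.

Fix a $1/T$-net $\mathcal N\subset\mathcal S$ with $\log|\mathcal N|=O(\log T)$. Agent $j$ keeps a distribution $p_t$ on $\mathcal N$ and applies the input component of
$$\bar z_{j,t}=\sum_{K\in\mathcal N}p_t(K)\,z^K_{j,t}.\tag{1}$$
We omit the index $j$ from the agent's internal variables.

For an integer $L\ge0$, define
$$\phi^{-1}_{i,t}=0,\qquad \phi^l_{i,t}=\mathsf M_{2^{-l}}f_{i,t}\quad(0\le l\le L),\qquad \phi^{L+1}_{i,t}=\max\{\phi^L_{i,t},\ \mathsf T_{\bar z_{j,t}}f_{i,t}\}.$$
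The $l$-th *layer* is $\Delta^l_{i,t}=\phi^l_{i,t}-\phi^{l-1}_{i,t}$. Only the last layer depends on $j$. On $Z$, the bounds of Section III-D give
$$|\Delta^l_{i,t}|\le\epsilon_l:=2^{1-l},\qquad 0\le l\le L+1.\tag{2}$$

**Algorithm 1: Layered Distributed Online Control (agent $j$)**

For each $l\in\{0,\dots,L+1\}$, divide $[T]$ into consecutive blocks $I^l_1,I^l_2,\dots$ of length $\tau_l$, the last possibly shorter. In round $t$:

1. Recover $w_{j,t-1}$ and compute $z^K_{j,t}$ for all $K\in\mathcal N$.
2. Set $p_t\propto\exp(-\eta\sum_{t'<t}\sum_lg^l_{t'})$ and apply the input given by (1).
3. For each $l$, with $t\in I^l_k$, set
$$q^l_t\propto\exp\Big(-\eta_l\sum_{k'\le k-2}\hat y^l_{k'}\Big),\qquad g^l_t=\epsilon_l\,\mathrm{sign}(p_t-q^l_t).$$
4. When a block $I^l_k$ ends, a fresh uniform pair $(i,t^*)\in[n]\times I^l_k$ is drawn. The network delivers $\Delta^l_{i,t^*}$ to agent $j$ during the next block (Lemma 8). The agent then sets
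$$\hat y^l_k(K)=|I^l_k|\,\Delta^l_{i,t^*}(z^K_{j,t^*})-\sum_{t\in I^l_k}g^l_t(K).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\nu=\min\{n,\lceil b/(1-\beta)\rceil,bT\}$. Run Algorithm 1 with*

- $L=\lceil(2/d)\log_2\nu\rceil$,
- $\tau_l=\lceil C\log^3(nbT)\,(D+2^{ld/2}/b)\rceil$ *for a large enough constant $C$,*
- $\eta=1/\sqrt T$ *and* $\eta_l=1/(\epsilon_l\sqrt{T\tau_l})$.

*Then every agent $j$ satisfies*
$$\mathbb E\,\mathrm{Regret}^j_T=\tilde O\big(n\sqrt{TD}+n\sqrt{T/b}\;\nu^{\alpha}\big).$$

Since $D=O(\log n/(1-\beta))$, this is always $\tilde O(n\sqrt{T/(1-\beta)})$.

Let $\mathcal R^{\rm rand}$ be the minimax value of $\max_j\mathbb E\,\mathrm{Regret}^j_T$ on the given graph, over all plants and sequences satisfying Assumptions 1–3. Shared randomness is allowed, although Algorithm 1 does not need it. Let $\mathcal R^{\rm det}$ be the corresponding value for deterministic algorithms.

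**Theorem 2.** *Let $d_2\le d_1$, $\kappa\ge4\sqrt d$, $\gamma\le2/3$ and $T>D$. Let $U$ be any set of agents with $1\le|U|\le n/2$, and put $\omega=b|\partial U|$. Then*
$$\mathcal R^{\rm rand}=\tilde\Omega\big(n\sqrt{TD}+n\sqrt{T/\omega}\,\min\{|U|,\omega T\}^\alpha\big).$$

**Theorem 3.** *There is a constant $C$ for which the following hold.*

*(a) On every connected graph, $\mathcal R^{\rm det}=\tilde O(n\sqrt{TD}+nTb^{-2/d})$. The second term can be dropped if $b\ge Cn\log(nbT)$.*

*(b) In the setting of Theorem 2, if $|U|\ge C\omega\log(2\omega)$ and $T\ge C\log(2\omega)$, then*
$$\mathcal R^{\rm det}=\Omega\big(nT\omega^{-2/d}/\log^2(2\omega)\big).$$

Say that a family of graphs has a *bottleneck* if each member has a set $U$ with $\Omega(n)\le|U|\le n/2$ and $|\partial U|=O(1)$. Examples are bounded-degree trees, cycles, and two equal cliques joined by an edge. Applying the theorems to this set gives the following.

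**Corollary 4.** *In the setting of Theorem 2, on graphs with a bottleneck,*
$$\mathcal R^{\rm rand}=\tilde\Theta\big(n\sqrt{TD}+n\sqrt{T/b}\,\min\{n,bT\}^\alpha\big).$$
*If also $b\le n/(C\log n)$, then $\mathcal R^{\rm det}=\tilde\Theta(n\sqrt{TD}+nTb^{-2/d})$.*

On a balanced binary tree, the bandwidth needed for regret $\tilde O(n\sqrt T)$ is therefore as follows, up to logarithmic factors.

| Algorithms | Bits per link and round |
|---|---|
| randomized, $d\le4$ | $1$ |
| randomized, $d\ge5$ | $\min\{n,T^{d/4}\}^{1-4/d}$ |
| deterministic | $\min\{n,T^{d/4}\}$ |

For $b=1$, the dependence of $\nu$ on $\beta$ is also tight (Remark 1). The term $\nu^\alpha$ disappears when the disturbance is common (Remark 2).

The analysis of Algorithm 1 has three parts. First, layer $l$ has size about $2^{-l}$ and takes about $2^{ld/2}/b$ rounds to send. Second, the penalties $g^l_t$ make the regret subadditive over layers, so layer $l$ contributes only $\epsilon_l\sqrt{T\tau_l}$. The resulting series $\sum_l2^{l(d/4-1)}$ changes behavior at $d=4$. Third, the series can stop early, because one tangent per agent removes the remaining bias while keeping the last layer small.

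In the lower bounds, private disturbances place different agents on different facets of one convex function. Their signs also hide from the owners of the cost which policy is better.

## Conclusion

We determined, up to logarithmic factors, the randomized and deterministic minimax regret of distributed online control with private disturbances on networks with a bottleneck. Unlike in the common-disturbance model, the dimension of the plant enters the exponents, and short messages require randomization.

Several questions remain. Our bounds need not match on graphs whose sparse cuts have many edges, and the lower bounds assume $d_2\le d_1$. We did not optimize the dependence on $\gamma$. Algorithm 1 tracks $T^{O(d_1d_2)}$ policies, so it runs in polynomial time only for fixed dimensions.

## V. Supplementary

### A. Lemmas for the Upper Bounds

The first lemma is the standard bound for delayed exponential weights.

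**Lemma 5.** *Let $y_1,\dots,y_M\in\mathbb R^{\mathcal N}$ satisfy $\|y_k\|_\infty\le Y$. For an integer $\delta\ge1$, let $p_k\propto\exp(-\eta\sum_{k'\le k-\delta}y_{k'})$. Then $\|p_{k+1}-p_k\|_1\le\eta Y$, and every distribution $e$ satisfies*
$$\sum_k\langle y_k,p_k-e\rangle\le\frac{\log|\mathcal N|}{\eta}+\eta\delta Y^2M.$$

*Proof.* The derivative of the softmax map in direction $y$ has $\ell_1$ norm $\mathbb E_p|y-\mathbb E_py|\le\|y\|_\infty$. This proves the first claim.

Let $Q_k=\sum_K\exp(-\eta\sum_{k'\le k}y_{k'}(K))$. Jensen's inequality gives $\log(Q_{k-1}/Q_k)\ge\eta\langle y_k,p_{k+\delta}\rangle$. Summing yields $\sum_k\langle y_k,p_{k+\delta}-e\rangle\le\log|\mathcal N|/\eta$. Finally, $\|p_{k+\delta}-p_k\|_1\le\eta\delta Y$. ∎

**Lemma 6.** *If agent $j$ plays according to (1), then $z_{j,t}$, $\bar z_{j,t}$ and all $z^K_{j,t}$ with $K\in\mathcal S$ lie in a ball of constant radius. Moreover,*
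$$\frac{\mathrm{Regret}^j_T}{n}\le\sum_t\bar f_t(\bar z_{j,t})-\min_{K\in\mathcal N}\sum_t\bar f_t(z^K_{j,t})+C\sum_{t<T}\|p_{t+1}-p_t\|_1+C.$$

*Proof.* Drop the index $j$. Stability gives $\|x^K_t\|\le\kappa^2W/\gamma$ and $\|u^K_t\|\le\kappa^3W/\gamma$, which also bounds $\bar z_t$. By linearity,
$$x_{t+1}-\bar x_{t+1}=A(x_t-\bar x_t)+\sum_K\big(p_t(K)-p_{t+1}(K)\big)x^K_{t+1}.$$
Assumption 3 gives $\sum_k\|A^k\|\le\kappa^2/\gamma$. Hence $\|x_t-\bar x_t\|\le C$ and $\sum_t\|x_t-\bar x_t\|\le C\sum_{t<T}\|p_{t+1}-p_t\|_1$.

Similarly, the identity
$$x^K_{t+1}-x^{K'}_{t+1}=(A+BK)(x^K_t-x^{K'}_t)+B(K-K')x^{K'}_t$$
gives $\|z^K_t-z^{K'}_t\|\le C\|K-K'\|$. The functions $\bar f_t$ are Lipschitz on the ball, so replacing $\mathcal S$ by $\mathcal N$ costs $O(1)$. The claim follows. ∎

**Lemma 7.** *For $f\in\mathcal F$ and $1/(2nbT)\le\epsilon\le1$, the descriptions in Section III-D exist. The model is convex and 1-Lipschitz. The tangent $\mathsf T_zf$ can be computed from $f$ and a one-word rounding of $z$.*

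*Proof.* Let $Y$ be a $\sqrt\epsilon$-net of $2Z$ with $O(\epsilon^{-d/2})$ points. For $y\in Y$, let $z_y$ minimize $f(z)+\frac12\|z-y\|^2$. Then $g_y=y-z_y$ is a subgradient of $f$ at $z_y$.

Given $z\in Z$ and a subgradient $g$ at $z$, choose $y\in Y$ with $\|z+g-y\|\le\sqrt\epsilon$. Then
$$0\le f(z)-f(z_y)-\langle g_y,z-z_y\rangle\le\langle g-g_y,z-z_y\rangle\le\tfrac14\|z+g-y\|^2\le\epsilon/4.$$
Thus the maximum of the tangents at the points $z_y$ is within $\epsilon/4$ of $f$ on $Z$.

These tangents have bounded coefficients. Put $\zeta=1/(8nbT)$. Rounding the slope toward zero and lowering the intercept turns a tangent $\lambda$ into a one-word affine function that lies between $\lambda-\zeta$ and $\lambda$ on $Z$. The maximum of the rounded tangents is $\mathsf M_\epsilon f$.

For $\mathsf T_zf$, round $z$ to accuracy $\zeta$, take a tangent there, and round it in the same way. The loss at $z$ is at most $3\zeta\le1/T$. ∎

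**Lemma 8.** *With the periods of Theorem 1, step 4 can be carried out for all agents and layers over $b$-bit links. The pair $(i,t^*)$ received by each agent is uniform, conditionally on the play up to the end of the block.*

*Proof.* The layers take turns using the links, which slows each by a factor $L+2=O(\log n)$.

*Communication on a tree.* Fix a breadth-first spanning tree and label the agents by $\mathbb Z_n$ in depth-first order. For a cyclic interval $J$ of labels, the tree paths between consecutive members form a subtree of diameter at most $2D$. The depth-first tour uses every edge twice, so an edge belongs to at most two of the subtrees of any family of disjoint intervals.

Pipelining therefore gives the following primitive. In all intervals of a partition at once, $w$ words held by members of an interval can be made known to the whole interval in $O(\log(nbT)(D+w/b))$ rounds.

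At the end of a block, the root draws a round $t^*$ of the block and a label $r\in\mathbb Z_n$, independently and uniformly, and broadcasts them. For $l\le L$, agent $i=r$ broadcasts $\phi^l_{i,t^*}$ and $\phi^{l-1}_{i,t^*}$. These take $O(2^{ld/2})$ words, so they arrive within $\tau_l$ rounds.

*The last layer.* Note that $\nu\le2^{Ld/2}=O(\nu)$. If $\nu=bT$, then $\tau_{L+1}\ge T$ and nothing needs to be sent. If $\nu=n$, agent $i=r$ collects all the rounded points $\bar z_{j,t^*}$. It then broadcasts $\phi^L_{i,t^*}$ and the $n$ tangents, which take $O(\nu)$ words.

In the remaining case, $\nu/b\ge1/(1-\beta)$. Partition the labels into intervals $J$ with $\nu\le|J|<2\nu$. The server of $J$ is $i=\min J+r$, which is uniform on $\mathbb Z_n$. Delivery has four stages.

1. Each agent $j$ sends its rounded point to agent $j+r$.
2. The server collects the points within $J+r$. It broadcasts within $J+r$ its model $\phi^L_{i,t^*}$ and the $|J|$ tangents.
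3. These $O(\nu)$ words are divided evenly among the members of $J+r$. Each agent $j+r$ sends its $O(1)$ words to $j$.
4. The members of $J$ share the words they received.

Stages 2 and 4 use the primitive. For stages 1 and 3, it suffices to route any permutation $\pi$, with one word per agent, in $O(k)$ steps. Here $k=\lceil\log(2n)/(1-\beta)\rceil$, and a step moves one word across each edge.

*Routing a permutation.* We use random intermediate vertices as in [15]. We have $[P^k]_{jv}\ge1/n-\beta^k\ge1/(2n)$. Independently for each $j$, choose a uniform vertex $v$. Join both $j$ and $\pi(j)$ to $v$ by $P$-walks of length $k$ conditioned to end at $v$.

The law of each walk is at most twice that of an unconditioned walk. Since $P$ is doubly stochastic, unconditioned walks started from all $n$ vertices cross a given edge at most $2k$ times in expectation. The expected number of routes using an edge is thus at most $8k$.

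By a Chernoff bound and a union bound, some choice of routes has at most $48k$ routes through every edge. Erase their loops. By [16], packets on simple paths of length $O(k)$ and congestion $O(k)$ can be scheduled in $O(k)$ steps. The graph is known, so these schedules can be fixed in advance. ∎

The next lemma separates the layers.

**Lemma 9.** *Let $c^l_t\in\mathbb R^{\mathcal N}$ satisfy $\|c^l_t\|_\infty\le\epsilon_l$. For every distribution $e$,*
$$\Big\langle\sum_lc^l_t,\ p_t-e\Big\rangle\le\Big\langle\sum_lg^l_t,\ p_t-e\Big\rangle+\sum_l\langle c^l_t-g^l_t,\ q^l_t-e\rangle.$$

*Proof.* We have $\langle c^l_t,p_t-q^l_t\rangle\le\epsilon_l\|p_t-q^l_t\|_1=\langle g^l_t,p_t-q^l_t\rangle$. Add $\langle c^l_t,q^l_t-e\rangle$ to both sides and sum over $l$. ∎

### B. Lemmas for the Lower Bounds

The instances below have disturbance norms and Lipschitz constants bounded in terms of $d$. Rescaling the disturbances and the costs makes them admissible for any $W,G>0$ and changes the regret by a constant factor.

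**Lemma 10.** *In the setting of Theorem 2, choose $N\le|U|$ agents of $U$ and label them $1,\dots,N$. Let $h=1/\lceil N^{1/d}\rceil$, let $3\le m\le T$ be an integer, and let $E=\lfloor T/m\rfloor$. There is a fixed plant and a family of instances, indexed by $a,s\in\{\pm1\}^{N\times E}$, with the following properties.*

*(i) The costs and disturbances of agents in $U$ depend only on $s$. Those of the other agents depend only on $a$.*

*(ii) For every algorithm, $j\in[N]$ and $\sigma\in\{\pm1\}$,*
$$\mathrm{Regret}^j_T\ge(n-|U|)\sum_{k=1}^E\Big[\frac{h^2}{16}\,a_{jk}s_{jk}(\theta_{jk}-\sigma)-C3^{-m}\Big].\tag{3}$$
*Here $\theta_{jk}\in[-2,2]$ is determined by $s_{jk}$ and by an input that agent $j$ chooses before any $a_{j'k'}$ with $k'\ge k$ is revealed.*

*Proof.* Take $A=0$ and $B=\frac18\begin{bmatrix}I_{d_2}\\0\end{bmatrix}$, and let $B^+$ be the pseudoinverse of $B$. For a dimension $p$, write $\Gamma_p=h\mathbb Z^p\cap[-3,3]^p$. Give the chosen agents distinct points $v_j=(v^x_j,v^u_j)\in\Gamma_d\cap[1,2]^d$.

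*The instance.* Divide time into $E$ episodes of length $m$. Let $t-1,t,t+1$ be the last three rounds of episode $k$. For $j\in[N]$, set
$$w_{j,t-1}=s_{jk}v^x_j,\qquad w_{j,t}=-2s_{jk}Bv^u_j.$$
Put $a_k(\pm v_j)=a_{jk}$, and $a_k(v)=0$ at all other grid points. In these three rounds, every agent outside $U$ has the respective costs
$$\sqrt d\,\|u\|,$$
$$F(z)=\max_{v\in\Gamma_d}\Big\{\langle v,z\rangle-\tfrac12\|v\|^2+\tfrac h4a_k(v)\langle\mathbf e_1,u-v^u\rangle\Big\},$$
$$F'(z)=\max_{v\in\Gamma_{d_2}}\Big\{\langle v,B^+x\rangle-\tfrac12\|v\|^2\Big\}.$$
All other costs and disturbances are zero. The costs are convex and $O(1)$-Lipschitz, and (i) holds.

*The cost of the algorithm.* Fix $j$ and $k$, and abbreviate $a=a_{jk}$ and $s=s_{jk}$. Write $u_{j,t-1}=u'$ and $u_{j,t}=sv^u_j+\xi$. Then
$$x_{j,t}=sv^x_j+Bu',\qquad B^+x_{j,t+1}=-sv^u_j+\xi.$$
The piece of $F$ indexed by $sv_j$ gives
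$$F(z_{j,t})\ge\tfrac12\|v_j\|^2+s\langle v^x_j,Bu'\rangle+s\langle v^u_j,\xi\rangle+\tfrac h4a\xi_1.\tag{4}$$
The pieces of $F'$ indexed by $-sv^u_j$ and $-sv^u_j\pm h\mathbf e_1$ give
$$F'(z_{j,t+1})\ge\tfrac12\|v^u_j\|^2-s\langle v^u_j,\xi\rangle+h(|\xi_1|-h/2)_+.\tag{5}$$

The cost $\sqrt d\|u'\|$ dominates $|\langle v^x_j,Bu'\rangle|$. Let $\tilde\xi_1$ be $\xi_1$ clipped to $[-h/2,h/2]$, and define $\theta_{jk}=4s\tilde\xi_1/h$. The last term of (5) pays for the clipping. Hence the three costs sum to at least
$$V_j+\tfrac{h^2}{16}as\,\theta_{jk},\qquad V_j=\tfrac12\|v_j\|^2+\tfrac12\|v^u_j\|^2.$$

*The comparator.* Let $y=v^u_j+\sigma\frac h4\mathbf e_1$ and $K=y\mathbf e_1^\top/(v^x_j)_1$. Then $y_1\in[3/4,9/4]$. The matrix $BK$ has eigenvalue $y_1/(8(v^x_j)_1)\in(0,1/3]$ on the vector $(y,0)/y_1$, and it vanishes on $\mathbf e_2,\dots,\mathbf e_{d_1}$. This eigenvector matrix and its inverse have norm at most $1+\frac83\sqrt d\le\kappa$. Also $\|K\|\le\kappa$, so $K\in\mathcal S$.

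Suppose first that the state of this policy at round $t-1$ is zero. Then $u'=0$ and $\xi=s\sigma\frac h4\mathbf e_1$. We claim that (4) and (5) are equalities.

For (5), this holds because $-sv^u_j$ is the grid point nearest to $B^+x$. For (4), a piece indexed by a point at distance $r$ from $z$ differs from $\frac12\|z\|^2-\frac12r^2$ by at most $hr/4$. The piece indexed by $sv_j$ has $r=h/4$, so its value is at least $\frac12\|z\|^2-\frac3{32}h^2$. Every other piece has $r\ge3h/4$, so its value is at most that number.

The three costs therefore sum to $V_j+\frac{h^2}{16}as\sigma$. The actual state at round $t-1$ has norm $O(3^{-m})$, because it has decayed without disturbance for $m-2$ rounds. This changes the sum by $O(3^{-m})$. Subtracting, summing over episodes, and multiplying by $n-|U|$ proves (3). ∎

By (i), a deterministic algorithm defines a two-party protocol. Alice holds $a$ and simulates the agents outside $U$, while Bob holds $s$ and simulates $U$. Their transcript $\Pi$ has $Q=2\omega T$ bits, and all $\theta_{jk}$ are functions of $(\Pi,s)$.

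We use two published facts. Let $\mathbb P_\rho$ be the law under which the coordinate pairs of $a,s\in\{\pm1\}^M$ are independent, with uniform marginals and correlation $\rho$.

**Lemma 11.**

*(a) (Hadar et al. [13].) For every interactive protocol with a $Q$-bit transcript, the Kullback–Leibler divergence of the law of $(\Pi,s)$ under $\mathbb P_\rho$ from its law under $\mathbb P_0$ is at most $\rho^2Q$.*

*(b) (Mossel et al. [14].) If $\mathcal A,\mathcal B\subset\{\pm1\}^M$ each have uniform measure at least $\mu$, and $0\le\rho<1$, then $\mathbb P_\rho(\mathcal A\times\mathcal B)\ge\mu^{2/(1-\rho)}$.*

Part (a) combines two inequalities of [13]. The divergence is at most $I(a;s)-I(a;s\mid\Pi)$, and this difference is at most $\rho^2I(\Pi;a,s)$.

### C. Proofs of the Main Theorems

**Proof of Theorem 1.** Fix $j$. Let $e$ be the point mass at a minimizer $K^*\in\mathcal N$ in Lemma 6. It is not random, because the costs and disturbances are fixed in advance. Define
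$$c^l_t(K)=\frac1n\sum_i\Delta^l_{i,t}(z^K_{j,t}),\qquad c_t=\sum_{l=0}^{L+1}c^l_t.$$
The layers telescope to $\phi^{L+1}_{i,t}$, which lies between $\mathsf T_{\bar z_{j,t}}f_{i,t}$ and $f_{i,t}$ on $Z$. Since the tangent is affine,
$$\langle c_t,p_t\rangle\ge\bar f_t(\bar z_{j,t})-1/T,\qquad c_t(K^*)\le\bar f_t(z^{K^*}_{j,t}).$$
By (2) and Lemmas 6 and 9,
$$\frac{\mathrm{Regret}^j_T}{n}\le C+C\sum_{t<T}\|p_{t+1}-p_t\|_1+\sum_t\Big\langle\sum_lg^l_t,p_t-e\Big\rangle+\sum_l\sum_t\langle c^l_t-g^l_t,q^l_t-e\rangle.\tag{6}$$
We have $\|\sum_lg^l_t\|_\infty\le4$. Lemma 5 with $\delta=1$ bounds the first three terms by $O(\sqrt T\log T)$.

Now fix $l$. The distribution $q^l_t$ is constant on each block. Conditionally on the play up to the end of $I^l_k$, this distribution is fixed, and Lemma 8 shows that $\hat y^l_k$ has mean $\sum_{t\in I^l_k}(c^l_t-g^l_t)$. Samples for the last two blocks are drawn only for the analysis. In expectation, we may therefore replace the block losses in (6) by the vectors $\hat y^l_k$.

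These vectors have sup norm at most $2\epsilon_l\tau_l$. If $\tau_l\le T$, there are at most $2T/\tau_l$ blocks, and Lemma 5 with $\delta=2$ gives
$$\mathbb E\sum_t\langle c^l_t-g^l_t,q^l_t-e\rangle\le(\log|\mathcal N|+16)\,\epsilon_l\sqrt{T\tau_l}.$$
If $\tau_l>T$, the same inequality follows from the trivial bound $4\epsilon_lT$. Finally,
$$\sum_{l=0}^{L+1}\epsilon_l\sqrt{T\tau_l}=\tilde O\Big(\sqrt{TD}+\sqrt{T/b}\sum_{l=0}^{L+1}2^{l(d/4-1)}\Big)=\tilde O\big(\sqrt{TD}+\sqrt{T/b}\,\nu^\alpha\big),$$
because $2^L=\Theta(\nu^{2/d})$. ∎

**Proof of Theorem 2.** We prove the two terms separately.

*The diameter term.* Take two agents at distance $D$, and let $r=\lceil D/2\rceil$. For one of the two, say $j$, at least $n/2$ agents are at distance at least $r$ from $j$.

Let $A=0$, $B=0$, and let every disturbance equal $\mathbf e_1$. Starting at round 2, form $\lfloor(T-1)/r\rfloor$ blocks of length $r$. In block $k$, give the distant agents the cost $\sigma_ku_1+(|u_1|-1)_+$, where the $\sigma_k$ are independent uniform signs. All other costs are zero.

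This cost is at least $\sigma_k$ times the clipping of $u_1$ to $[-1,1]$. The inputs of agent $j$ during block $k$ are independent of $\sigma_k$, so its expected cost is nonnegative. The better of the policies $\pm\mathbf e_1\mathbf e_1^\top\in\mathcal S$ has expected cost at most
$$-\frac n2\,r\,\mathbb E\Big|\sum_k\sigma_k\Big|=-\Omega(n\sqrt{TD}).$$

*The bandwidth term.* For $d\le4$, this term is dominated by the first one, so let $d\ge5$. Apply Lemma 10 with $N=\min\{|U|,\omega T\}$, and set
$$\rho=\sqrt{\frac{N}{64\,\omega T}}\le\frac18.$$
Choose $m=O(\log(nbT))$ so that $C3^{-m}\le\rho h^2/64$ in (3). If $T<m$, the bandwidth term is at most $nT=\tilde O(n)$ and is again covered by the first term. Assume $T\ge m$.

Draw $\chi\in\{\pm1\}^N$ uniformly. Given $\chi$, draw the pairs $(a_{jk},s_{jk})$ independently, with uniform marginals and correlation $\rho\chi_j$. We bound the expected regret averaged over $j\in[N]$. For this purpose, we may fix all random bits of the algorithm.

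For fixed $\chi$, replacing $a_{jk}$ by $\chi_ja_{jk}$ turns the input law into $\mathbb P_\rho$ and preserves $\mathbb P_0$. Lemma 11(a) therefore bounds the divergence of each conditional law of $(\Pi,s)$ from one common law by $\rho^2Q$. Since the $\chi_j$ are independent,
$$\sum_{j=1}^NI(\chi_j;\Pi,s)\le I(\chi;\Pi,s)\le\rho^2Q=N/32.$$

The average $\bar\theta_j=E^{-1}\sum_k\theta_{jk}\in[-2,2]$ is a function of $(\Pi,s)$. Pinsker's inequality gives
$$|\mathbb E[\chi_j\bar\theta_j]|\le2\,\mathbb E\big|\mathbb E[\chi_j\mid\Pi,s]\big|\le2\sqrt{2I(\chi_j;\Pi,s)}.$$
By concavity, the average of the right side over $j$ is at most $1/2$.

Because $\theta_{jk}$ depends only on $s$ and on earlier columns of $a$, we have $\mathbb E[a_{jk}s_{jk}\theta_{jk}]=\rho\,\mathbb E[\chi_j\theta_{jk}]$. Taking $\sigma=-\chi_j$ in (3) yields
$$\frac1N\sum_{j=1}^N\mathbb E\,\mathrm{Regret}^j_T\ge\frac n2\,E\Big(\frac{\rho h^2}{32}-\frac{\rho h^2}{64}\Big)=\Omega\Big(\frac nm\sqrt{T/\omega}\;N^{1/2-2/d}\Big).$$
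Some agent and some fixed instance attain this bound. ∎

**Proof of Theorem 3.**

*Part (a).* Use the tree and labels of Lemma 8. In round $t$, every agent forms $\mathsf M_\epsilon f_{i,t}$. These models are merged along dyadic intervals of labels in $\lceil\log_2n\rceil$ stages. In a merge, the first agent of the right half sends its model to the first agent of the left half. That agent averages the two models, weighted by the sizes of the halves, and applies $\mathsf M_\epsilon$ again. The final model $\psi_t$ is broadcast.

Each stage adds at most $\epsilon$ to the error, so $|\psi_t-\bar f_t|\le\epsilon(\log_2n+2)$ on $Z$. Provided this bound is at most one, all intermediate functions belong to $\mathcal F$.

The computation for one round sends $O(\log n)$ models over each edge. With a suitable $\epsilon=\tilde O(b^{-2/d})$, these fit in $b$ bits. The computations for successive rounds can then be pipelined, with delay $\delta=O(D\log n)$. If this $\epsilon$ makes the error bound exceed one, the claimed regret is already achieved by $u=0$.

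Each agent runs delayed exponential weights on the losses $\psi_t(z^K_{j,t})$, with $\eta=1/\sqrt{\delta T}$. Jensen's inequality and Lemmas 5 and 6 give regret $\tilde O(n\sqrt{TD}+nT\epsilon)$.

If $b\ge Cn\log(nbT)$, broadcast all $n$ rounded points of every round instead. For each $j$, sum the tangents $\mathsf T_{\bar z_{j,t}}f_{i,t}$ over $i$ along the tree, and broadcast the $n$ sums. This uses $O(n)$ words per edge and round, and has delay $O(D)$. Agent $j$ uses its averaged tangent in place of $\psi_t$. Lemmas 5 and 6 then give regret $\tilde O(n\sqrt{TD})$.

*Part (b).* In Lemma 10, choose $m=O(\log(2N))$ so that $C3^{-m}\le h^2/128$. Choose $N=\Theta(\omega\log(2\omega))$ large enough that $N\ge4800\,m\omega$. The hypotheses ensure $N\le|U|$ and $m\le T$. The number $M=NE$ of coordinates then satisfies $M\ge NT/(2m)\ge1200\,Q$.

The inputs that produce a given transcript form a rectangle. Some transcript has a rectangle $\mathcal A\times\mathcal B$ of uniform measure at least $2^{-Q}$. On this rectangle, $\theta=\theta(s)$ depends only on $s$. Choose a sign $\chi$ and a set $\mathcal B'\subset\mathcal B$ with $|\mathcal B'|\ge|\mathcal B|/2$ such that $\chi\sum_{j,k}\theta_{jk}(s)\ge0$ on $\mathcal B'$.

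For $s\in\mathcal B'$ and arbitrary $a$, define
$$X(a,s)=\sum_{j,k}a_{jk}s_{jk}\big(\theta_{jk}(s)+\chi\big).$$
Draw $(a,s)$ from $\mathbb P_{\chi/2}$. Given $s\in\mathcal B'$, the summands are independent and lie in $[-3,3]$, and their sum has mean at least $M/2$. Hoeffding's inequality gives
$$\mathbb P_{\chi/2}\big(s\in\mathcal B',\ X\le M/4\big)\le e^{-M/288}<2^{-6Q}.$$
On the other hand, Lemma 11(b), applied to $\chi\mathcal A$ and $\mathcal B'$, gives
$$\mathbb P_{\chi/2}(\mathcal A\times\mathcal B')\ge2^{-4(Q+1)}\ge2^{-6Q}.$$

Hence some $(a,s)\in\mathcal A\times\mathcal B'$ has $X>M/4$. On this instance, the algorithm does produce $\theta(s)$. Averaging (3) over $j$ with $\sigma=-\chi$ gives
$$\max_j\mathrm{Regret}^j_T\ge\frac n2\,E\,\frac{h^2}{128}=\Omega\Big(\frac{nTN^{-2/d}}m\Big)=\Omega\Big(\frac{nT\omega^{-2/d}}{\log^2(2\omega)}\Big).\qquad∎$$

**Remark 1 (dependence on $\beta$).** Join cliques of sizes $k\le n/2$ and $n-k$ by one edge $\{i,i'\}$, so that $D\le3$. Let $P_1$ average within each clique, let $P_2$ average the coordinates $i$ and $i'$, and put $P=(P_1+P_2)/2$. This matrix is positive semidefinite. For $x\perp\mathbf 1$ with clique means $\mu_1,\mu_2$,
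$$\|x\|^2\le\|x-P_1x\|^2+k(\mu_1-\mu_2)^2\le(1+3k)\|x-P_1x\|^2+3k(x_i-x_{i'})^2\le12k\,x^\top(I-P)x.$$
Testing a vector that is constant on each clique shows that this is tight up to a constant, so $1/(1-\beta)=\Theta(k)$. For $b=1$, Theorem 2 applied to the smaller clique matches Theorem 1 for every $k$.

**Remark 2 (common disturbances).** If all agents have the same disturbances, run Algorithm 1 with $L=0$ and one server for the whole network. By induction, all agents have the same weights and the same point $\bar z_t$. The server therefore needs no queries and broadcasts only $O(1)$ words. The proof of Theorem 1 gives regret $\tilde O(n\sqrt{TD})$ with $b=1$ in every dimension. The additional term in $\mathcal R^{\rm rand}$ is thus caused by the disturbances being private.
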